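# Exact Closure Conditions for Networks of Automated Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader who routes optimally through a network of automated market makers (AMMs) faces a single market. We determine when that market is itself an AMM in the sense of Engel and Herlihy, whose fee-free AMMs are strictly convex and twice-differentiable. One additional axiom, *firmness*, ensures closure for every connected network, with any number of cycles and hidden assets, and stable states then compose at every valuation. All two-asset AMMs, smooth AMMs, and AMMs whose assets are substitutes are firm. The axiom is also necessary: if pools may trade baskets of assets, the firm AMMs form the largest closed class containing the two-asset AMMs. Finally, for networks without baskets, we characterize the shapes for which closure holds with no additional axiom.

## 1 Introduction

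Much of the trading in decentralized finance is done against *automated market makers*, programs that hold reserves of several assets and accept any trade that keeps those reserves on a fixed surface.

The standard example holds reserves $(x,y)$ on the curve $xy=1$. The slope of the curve gives the exchange rate, and its curvature gives the *slippage*, the speed at which the rate moves against a trader. Curvature can vanish: the stablecoin curve $xy(x^2+y^2)=2$ has none at $(1,1)$.

A single order often passes through many AMMs. Engel and Herlihy [9] asked whether such a combination can be regarded as one AMM. They gave four axioms (continuity, convexity, expressivity and stability) and defined sequential and parallel operators that preserve both the axioms and stable states. When two AMMs share several assets, their operators move those assets in a ratio fixed in advance. A trader is not bound by that ratio, and usually does better without it. Angeris et al. [2] later showed that arbitrary networks can be aggregated within a larger class of convex sets. That class has no differentiability requirement, so its members need not have a well-defined slippage.

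Do the original axioms survive optimal routing? If they do not always survive, which AMMs are responsible, and which networks?

Our contributions are as follows. Throughout, AMMs are fee-free and networks are connected.

- We introduce the *firmness* axiom, and prove that every optimally routed network of firm AMMs is a firm AMM (Theorem 2). Its slippage is the minimum total slippage over all flows through the network, and stable states compose at every valuation (Theorem 1). No lower bound on curvature is assumed.

- We prove that firmness is necessary (Theorem 3). Every AMM that is not firm has a firm partner such that their optimal parallel composition is not an AMM. If pools may trade baskets, two-asset partners suffice, so the firm AMMs are the largest closed class containing the two-asset AMMs.

- For networks without baskets, we find exactly which shapes compose arbitrary AMMs into an AMM (Theorem 4). The only obstruction is a pool that a trading route and a cycle traverse through different pairs of assets.

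Section 2 gives the model, and Section 3 introduces firmness. Section 4 proves closure, Section 5 proves necessity, and Section 6 classifies shapes. Section 7 reviews related work, and Section 8 lists open problems.

## 2 Model

Inequalities between vectors hold coordinate by coordinate. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator vector of $U$, and $f^*$ for the convex conjugate of $f$.

A family $f_t$ *epi-converges* to $f$ as $t\downarrow0$ if two conditions hold at every $\theta$. First, $\liminf f_t(\theta_t)\ge f(\theta)$ whenever $\theta_t\to\theta$. Second, there is a *recovery family* $\theta_t\to\theta$ with $f_t(\theta_t)\to f(\theta)$. We use three standard facts about closed proper convex functions on a Euclidean space.

- **(F1)** $f_t$ epi-converges to $f$ if and only if $f_t^*$ epi-converges to $f^*$ [15, Theorem 11.34].
- **(F2)** If $f$ is finite, then epi-convergence, pointwise convergence and locally uniform convergence to $f$ are equivalent [15, Theorem 7.17].
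- **(F3)** If $f_t$ and $f$ are finite and differentiable, and $f_t\to f$ pointwise, then $\nabla f_t\to\nabla f$ locally uniformly [13, Theorem 25.7].

### 2.1 Markets and AMMs

A *market* on $n\ge2$ assets is a nonempty set $K\subset\mathbb R^n_{>0}$ that is closed in $\mathbb R^n$, upward closed and strictly convex, and that has exactly one supporting hyperplane at each boundary point. Boundary points are *states*. An inner normal at a state is a *price*, and a price whose entries sum to one is a *valuation*. Prices are strictly positive, since a zero entry would put a ray in the boundary.

Each $p>0$ has a unique *stable point* $\phi(p)$, which minimizes $p\cdot x$ over $K$. By uniqueness and compactness, $\phi$ is continuous, and the valuation is a continuous function of the state. The concave function $p\mapsto p\cdot\phi(p)$ has gradient $\phi$.

Every market therefore satisfies the convexity, expressivity and stability axioms of [9]. A market is an *AMM* if it also satisfies the remaining axiom.

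**Axiom (Continuity).** $K=\{F\ge0\}$ for a twice-differentiable $F:\mathbb R^n_{>0}\to\mathbb R$ whose gradient is nonzero at every state.

The nonzero gradient is implicit in [9]. That paper also asks that $F$ be strictly increasing, with closed and strictly convex upper contour sets. The proof of Lemma 2 supplies such an $F$. As in [9], second derivatives need not be continuous. When $F$ can be chosen so that they are, we speak of a *$C^2$ AMM*.

### 2.2 Networks

A *network* has a finite set $I$ of assets, divided into a set $T$ of at least two *visible* assets and a set $H$ of *hidden* assets. It has finitely many *pools*. Pool $e$ consists of an AMM $K_e$ and a nonnegative matrix $M_e$ with rows indexed by $I$ and no zero column. Each column is the *basket* of assets represented by one coordinate of $K_e$. The pool is *plain* if the columns are distinct unit vectors. For a price or price change $\xi\in\mathbb R^I$, write $\xi_e=M_e^{\top}\xi$, and write $\xi_T$ for the visible part.

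The *incidence graph* $G$ joins each pool to the assets that occur in its baskets. We always assume that the plain pools alone connect all the assets.

A trader may use the pools in any way that leaves the total holdings $r\in\mathbb R^H$ of hidden assets unchanged. The *composite* of the network is
$$K=\{x\in\mathbb R^T:(x,r)\in S\},\qquad S=\sum_e M_eK_e .$$
We require $K\neq\emptyset$, which holds when $r$ comes from actual pool states. For two plain pools $A,B$ on the same assets, all visible, the composite is the *optimal parallel composition* $A+B$.

## 3 Definitions

### 3.1 Slippage and Loss

Fix a market $K$, a state $x$ with price $p$, and a numéraire $w\ge0$ with $p\cdot w=1$. A trade $u\in p^\perp$ is free at the quoted price, but executing it costs the *surcharge*
$$c(u)=\min\{s: x-u+sw\in K\},$$
where $\min\emptyset=\infty$. The function $c$ is closed, convex and nonnegative, and $c(0)=0$. It is finite near $0$ because $x+w$ is interior to $K$. If $c(u)=Q(u)+o(|u|^2)$ for a quadratic form $Q$ on $p^\perp$, we call $Q$ the *slippage form* at $x$.

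If the outside price moves to $p+\theta$, arbitrage extracts the *loss*
$$\ell(\theta)=\sup_{y\in K}\,(p+\theta)\cdot(x-y).$$
The loss is convex and nonnegative, $\ell(0)=0$, and it is homogeneous of degree one as a function of $p+\theta$. Writing $y=x-u+sw$ gives
$$\ell(\theta)=\sup_{u\in p^\perp}\big[\theta\cdot u-(1+\theta\cdot w)\,c(u)\big]\qquad\text{if }1+\theta\cdot w>0. \tag{1}$$
Put $c_t(u)=c(tu)/t^2$ and $\ell_t(\theta)=\ell(t\theta)/t^2$. For a positive semidefinite form $Q$ on $p^\perp$, put
$$E(\theta)=\sup_{u\in p^\perp}\,[\theta\cdot u-Q(u)].$$
This function is a quadratic form on $(\ker Q)^\perp$ and is infinite elsewhere.

**Lemma 1.** *$Q$ is the slippage form at $x$ if and only if $\ell_t$ epi-converges to $E$. In particular, the slippage form does not depend on $w$.*

*Proof.* By (F2), $Q$ is the slippage form exactly when $c_t$ epi-converges to $Q$. Extend these functions by $+\infty$ off $p^\perp$. By (F1), an equivalent condition is that $c_t^*$ epi-converges to $E$. By (1), $\ell_t(\theta)=\lambda\,c_t^*(\theta/\lambda)$, where $\lambda=1+t\theta\cdot w$. As $t\downarrow 0$, $\lambda$ tends to $1$, and the map $\theta\mapsto\theta/\lambda$ and its inverse tend to the identity, all locally uniformly. So $c_t^*$ epi-converges to $E$ exactly when $\ell_t$ does. ∎

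**Lemma 2.** *A market is an AMM if and only if it has a slippage form at every state. It is a $C^2$ AMM if and only if, in addition, the form at the state's valuation varies continuously with the state.*

*Proof.* Given $F$, apply the implicit function theorem to $F(x-u+c(u)w)=0$. It shows that $c$ is twice-differentiable near $0$, with
$$Q(u)=-\frac{u^\top\nabla^2F(x)\,u}{2\,\nabla F(x)\cdot w}.$$
This form is continuous in $x$ if $F$ is $C^2$.

For the converse, let $\gamma(y)=\max\{\lambda>0:y/\lambda\in K\}$ be the canonical trading function of [2]. At a state $x$, take $w=x/(p\cdot x)$. Then $c$ is finite, and it is $C^1$ because supporting hyperplanes are unique. By (F3), $\nabla c$ is differentiable at $0$. The map $(\lambda,u)\mapsto\lambda(x-u+c(u)w)$ is therefore a $C^1$ diffeomorphism near each point $(\lambda,0)$ with $\lambda>0$, and is twice-differentiable at that point. The first coordinate of its inverse is $\gamma$.

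Hence $\gamma$ is twice-differentiable at every point of the ray through $x$, with gradient $p/(p\cdot x)>0$. These rays cover the open orthant, so we may take $F=\gamma-1$. Its upper contour sets are dilates of $K$. The Hessian of $\gamma$ is homogeneous. At $x$ it annihilates $x$ and equals $-2Q/(p\cdot x)$ on $p^\perp$, so it is continuous when $Q$ is. ∎

### 3.2 The Firmness Axiom

Continuity says that $Q(u)$ predicts the surcharge up to an error small compared with $|u|^2$. If $Q$ vanishes in some direction, that error can be large compared with $Q(u)$ itself.

**Informal Axiom (Firmness).** A trader should not be able to avoid a fixed fraction of the quoted slippage on arbitrarily small trades.

**Axiom (Firmness).** At every state, and for every $\varepsilon>0$, we have $c(u)\ge(1-\varepsilon)Q(u)$ for all sufficiently small $u\in p^\perp$.

**Lemma 3.** *An AMM is firm at a state if and only if $\ell_t(\theta)\to E(\theta)$ for every $\theta$ with $E(\theta)<\infty$. In particular, firmness does not depend on $w$.*

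*Proof.* Assume firmness. For small $t$, the supremum in (1) for $t\theta$ is attained at the trade $u_t$ leading to $\phi(p+t\theta)$, and $u_t\to0$. So eventually
$$\ell(t\theta)\le t\theta\cdot u_t-(1-\varepsilon)Q(u_t)\le t^2E(\theta)/(1-\varepsilon).$$
Lemma 1 gives the matching lower bound.

Conversely, (F2) applied on the subspace $(\ker Q)^\perp$ gives $\ell(\theta)=E(\theta)+o(|\theta|^2)$ there. Given $u$, let $\theta=\nabla Q(u)$. Then $\theta\cdot u=2Q(u)$, $E(\theta)=Q(u)$ and $|\theta|^2=O(Q(u))$. By (1),
$$(1+\theta\cdot w)\,c(u)\ge\theta\cdot u-\ell(\theta)=(1-o(1))\,Q(u)\qquad\text{as }u\to0. \qquad∎$$

### 3.3 Which AMMs Are Firm

An AMM's assets are *substitutes* if $\phi_i(p)$ is nondecreasing in $p_j$ whenever $j\ne i$. That is, a rise in one price never lowers the AMM's holdings of another asset.

**Lemma 4.** *An AMM is firm in each of these cases.*

1. *At each state, $Q$ is either zero or positive definite. This includes every two-asset AMM.*
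2. *$F$ has locally Lipschitz second derivatives.*
3. *Its assets are substitutes.*

*Proof.* Case 1 is immediate from the axiom.

In case 2, $\nabla c(y)=\nabla Q(y)+O(|y|^2)$. Write $u=y+z$, with $z\in\ker Q$ and $y\perp\ker Q$. By convexity,
$$c(u)\ge c(y)+\nabla c(y)\cdot z\ge Q(y)-o(|y|^2)-O(|y|^2|z|).$$
Firmness follows because $Q(y)=Q(u)$ and $|y|^2=O(Q(u))$.

In case 3, choose units so that $p=\mathbf 1$. The derivative $\partial_i\ell(\theta)=x_i-\phi_i(\mathbf 1+\theta)$ is nonincreasing in $\theta_j$ for $j\neq i$. It follows that $\ell$ is submodular:
$$\ell(\theta\vee\theta')+\ell(\theta\wedge\theta')\le\ell(\theta)+\ell(\theta').$$
Both $\ell$ and $\nabla\ell$ vanish at small constant vectors, and $\ell\ge0$. So truncating the entries of a small vector, from above or below, cannot increase $\ell$.

Fix $\theta$ with $E(\theta)<\infty$ and a recovery family $\theta_t$. We will show that $\nabla\ell(t\theta)=O(t)$.

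Let $U$ be a nonempty proper upper level set of $\theta$. Choose $\sigma<\sigma'$ strictly between the largest entry off $U$ and the smallest entry on $U$. For small $t$, truncating $\theta_t$ to $[\sigma,\sigma']$ gives exactly $\sigma\mathbf 1+(\sigma'-\sigma)\mathbf 1_U$. Since $\ell(t\theta_t)=O(t^2)$, homogeneity gives $\ell(s\mathbf 1_U)=O(s^2)$ as $s\downarrow0$.

Let $g=\nabla\ell(s\mathbf 1_U)$. Comparison with $s\mathbf 1$ and with $0$ shows that $g_i\ge0$ on $U$ and $g_i\le0$ off $U$. Convexity gives $\sum_{i\in U}g_i\le\ell(2s\mathbf 1_U)/s=O(s)$. Euler's identity gives $(\mathbf 1+s\mathbf 1_U)\cdot g=\ell(s\mathbf 1_U)\ge0$. Together these imply $g=O(s)$.

Now fix $i$. Let $\theta^-$ equal $\theta_i$ on $\{j:\theta_j\ge\theta_i\}$ and $\min_j\theta_j$ elsewhere. Let $\theta^+$ equal $\max_j\theta_j$ on $\{j:\theta_j>\theta_i\}$ and $\theta_i$ elsewhere. Then $\theta^-\le\theta\le\theta^+$, with equality in coordinate $i$, so
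$$\partial_i\ell(t\theta^+)\le\partial_i\ell(t\theta)\le\partial_i\ell(t\theta^-).$$
Each of $\mathbf 1+t\theta^\pm$ is proportional either to $\mathbf 1$ or to a vector $\mathbf 1+s\mathbf 1_U$ as above, with $s=O(t)$. Scaling the price does not change $\nabla\ell$, so both bounds are $O(t)$.

Finally, convexity gives
$$\ell_t(\theta)\le\ell_t(\theta_t)+t^{-1}\nabla\ell(t\theta)\cdot(\theta-\theta_t)\longrightarrow E(\theta),$$
and Lemmas 1 and 3 complete the proof. ∎

**Lemma 5.** *There is a three-asset $C^2$ AMM that is not firm. It has a state with price $\mathbf 1$ at which $\theta^\circ=(0,0,1)$ satisfies $E(\theta^\circ)=1/4$ and $\liminf\ell_t(\theta^\circ)\ge1$.*

*Proof.* Take $w=\mathbf 1/3$ and coordinates $u=y\,(-\frac12,-\frac12,1)+z\,(1,-1,0)$, so that $\theta^\circ\cdot u=y$. Let $\rho=\sqrt{y^2+z^2}$ and $L=\log(1/\rho)$. Near the origin define $c(0)=0$ and
$$c=g^2+\rho^2L^{-5/4},\qquad g=y-zL^{-1/2}.$$
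Here $g=O(\rho)$, $\nabla g\to(1,0)$ and $\nabla^2g=O(L^{-3/2}/\rho)$. Hence
$$\nabla^2c=2\,\nabla g\,\nabla g^\top+2L^{-5/4}\,\mathrm{Id}+O(L^{-3/2}).$$
This matrix is positive definite for small $\rho>0$ and tends to $\mathrm{diag}(2,0)$. So $c$ is $C^2$ and strictly convex near $0$, with $Q=y^2$ and $E(\theta^\circ)=1/4$.

On the curve $g=0$ we have $c=y^2(1+L)L^{-5/4}=o(y^2)$. Using the point of this curve with $y=t$ in (1) gives $\ell_t(\theta^\circ)\ge1-o(1)$.

It remains to extend $c$ to an AMM. Let $c_0$ be the surcharge of $x_1x_2x_3\ge\kappa^3$ at $\kappa\mathbf 1$. It is smooth with positive definite Hessian, and $c_0(u)\ge3(\max_iu_i-\kappa)$. Choose a small disc about $0$ on whose boundary $c(u)<\max_iu_i$. For small $\kappa,\delta>0$, we have $c_0-\delta>c+\delta$ near that boundary. Let $\vartheta$ be smooth, convex and equal to $|\cdot|$ outside $[-\delta/2,\delta/2]$. Define
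$$\tilde c=\tfrac12\big(c+c_0-\delta+\vartheta(c-c_0+\delta)\big)$$
on the disc, and $\tilde c=c_0-\delta$ outside it.

The function $\tilde c$ is $C^2$ and equals $c$ near $0$. On the disc, its Hessian dominates a convex combination of those of $c$ and $c_0$, so $\tilde c$ is strictly convex. Since $\tilde c-c_0$ is bounded, the set $\{x-u+sw:s\ge\tilde c(u)\}$ lies between two translates of the constant-product set. Its recession cone is therefore the nonnegative orthant, and for large $x$ it lies in $\mathbb R^3_{>0}$. It is the required AMM. ∎

## 4 Network Composition

### 4.1 Stable States

We begin with the first-order theory, which needs no new axiom. It is the usual duality for optimal routing [3], adapted to strictly convex pools.

**Theorem 1.** *The composite $K$ of any network is a market. Every visible price $q>0$ has a unique extension $\hat q\in\mathbb R^I_{>0}$ such that*
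$$\sum_eM_e\phi_e(\hat q_e)=(\phi(q),r),$$
*and $\hat q$ is continuous in $q$. If $x_e\in K_e$ and $\sum_eM_ex_e=(x,r)$, then $x$ is stable for $q$ if and only if every $x_e$ is stable for one common positive extension of $q$.*

*Proof.* The set $S$ is convex, upward closed and contained in $\mathbb R^I_{>0}$. It is closed, because a bound on $\sum_eM_ex_e$ bounds each $x_e$.

Let $p\ge0$ be a nonzero inner normal of $S$ at $z=\sum_eM_ex_e$. Each $x_e$ minimizes $p_e$ over $K_e$, so each $p_e$ is zero or strictly positive. The plain pools connect all assets, so $p>0$. Thus $x_e=\phi_e(p_e)$ for every $e$, and $p$ determines $z$. Conversely, $x_e$ determines $p_e$ up to scale, so by connectivity $z$ determines $p$ up to scale. Hence $S$ is a market.

The slice $K$ is closed, convex and upward closed. Suppose $x$ minimizes a nonzero $q$ over $K$. The convex set $\{(y,r):q\cdot y\le q\cdot x\}$ misses the interior of $S$. A separating functional is a price $p$ of $S$ at $(x,r)$, and $p_T$ is a positive multiple of $q$. So $x$ determines $q$ up to scale. Any other minimizer $y$ of $q$ would give a second minimizer $(y,r)$ of $p$ over $S$. Hence $K$ is a market.

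Let $\hat q$ be the price of $S$ at $(\phi(q),r)$, scaled to extend $q$. It is unique and continuous, and every decomposition of $(\phi(q),r)$ consists of stable points for $\hat q$. Conversely, if all $x_e$ are stable for an extension of $q$, then $(x,r)$ minimizes that extension over $S$, so $x=\phi(q)$. ∎

Fix a state $x$ of $K$, with extended price $p$ and pool states $x_e$. A subscript $e$ marks the objects of Section 3 for pool $e$ at $x_e$ with price $p_e$.

**Lemma 6.** *For small $\theta\in\mathbb R^T$,*
$$\ell(\theta)=\min\Big\{\sum_e\ell_e(\xi_e):\xi\in\mathbb R^I,\ \xi_T=\theta\Big\}, \tag{2}$$
*and there is a minimizer $\xi(\theta)$ that tends to $0$ with $\theta$.*

*Proof.* If $(y,r)=\sum_eM_ey_e$ with $y_e\in K_e$, and $\xi_T=\theta$, then
$$(p_T+\theta)\cdot(x-y)=\sum_e(p_e+\xi_e)\cdot(x_e-y_e)\le\sum_e\ell_e(\xi_e).$$
Equality holds when $y=\phi(p_T+\theta)$ and $p+\xi$ is the extension given by Theorem 1. ∎

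### 4.2 Closure

A *flow* for $u\in p_T^\perp$ is a family of trades $u_e\in p_e^\perp$ with $\sum_eM_eu_e=(u,0)$. By connectivity, every such $u$ has a flow.

**Theorem 2 (Closure).** *Suppose each pool is either firm, or is plain and lies on no cycle of $G$. Then the composite is an AMM, and its slippage form at each state is*
$$Q(u)=\min\Big\{\sum_eQ_e(u_e):(u_e)\text{ is a flow for }u\Big\}. \tag{3}$$
*If every pool is firm, so is the composite.*

*Proof.* Define $Q$ by (3). It is a positive semidefinite form, being the minimum of one over the fibers of a linear surjection. Let $E$ be its conjugate. By Lemmas 1 and 2, the first claim follows once $\ell_t$ epi-converges to $E$.

*Lower bound.* Let $\theta_t\to\theta$ and $\xi^t=\xi(t\theta_t)/t$. The vectors $\xi^t$ may be unbounded, but $t\xi^t\to0$. By (1), for every fixed $u_e\in p_e^\perp$,
$$\ell_{e,t}(\xi^t_e)\ge\xi^t_e\cdot u_e-Q_e(u_e)-o(1). \tag{4}$$
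Sum (4) over a flow for $u$. The hidden coordinates of $\xi^t$ cancel, leaving
$$\ell_t(\theta_t)\ge\theta_t\cdot u-\sum_eQ_e(u_e)-o(1).$$
Optimizing over $u$ and the flow gives $\liminf\ell_t(\theta_t)\ge E(\theta)$.

*Recovery.* We may assume $E(\theta)<\infty$. Then $E(\theta)$ is the maximum of the concave quadratic $\theta\cdot u-\sum_eQ_e(u_e)$ over $\prod_e p_e^\perp$, subject to one linear equation for each hidden asset. The Lagrange multipliers of these equations extend $\theta$ to a vector $\xi\in\mathbb R^I$ with
$$\sum_eE_e(\xi_e)=E(\theta).$$
If every pool is firm, then (2) and Lemma 3 give
$$\ell_t(\theta)\le\sum_e\ell_{e,t}(\xi_e)\longrightarrow E(\theta).$$
The constant family is thus a recovery family. So $K$ is an AMM, and it is firm by Lemma 3.

In general, choose a recovery family $\zeta^{e,t}\to\xi_e$ for each pool $e$ that is not firm. Deleting such a pool from $G$ leaves one component for each of its assets $i$. Start from the price $p+t\xi$. For every such pair $(e,i)$, multiply all prices in the component of $i$ by
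$$\frac{p_i+t\zeta^{e,t}_i}{p_i+t\xi_i}=1+o(t).$$
The result has the form $p+t\tilde\xi^t$, with $\tilde\xi^t\to\xi$.

The factors contributed by $e$ are constant on the assets of any other pool. So, up to a scalar factor $1+o(1)$, a firm pool sees the price $p_e+t\xi_e$, and any other pool sees $p_e+t\zeta^{e,t}$. Loss is homogeneous in the price, so $\sum_e\ell_{e,t}(\tilde\xi^t_e)\to E(\theta)$. By (2), $\tilde\xi^t_T$ is a recovery family. ∎

The sequential closure theorems of [9] are acyclic cases of Theorem 2. Many-to-one composition joins two pools at one hidden asset. Many-to-many composition first merges the shared assets into one virtual asset, which removes the cycles.

We will also need a version with continuous slippage.

**Corollary 1.** *If all pools are plain $C^2$ AMMs, and every pool on a cycle has two assets, then the composite is a $C^2$ AMM.*

*Proof.* Theorem 2 applies, so by Lemma 2 it suffices to show that (3) is continuous in the state. Let $p$ extend the state's valuation, and measure trades by value, using the coordinates $p_iu_{e,i}$. Flows then become ordinary flows in $G$, independent of the state, and the forms $Q_e$ vary continuously. So (3) is upper semicontinuous.

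Two flows for the same trade differ by a circulation, so they agree at every pool that lies on no cycle. These pools contribute a continuous term. Each other $Q_e$ is a continuous nonnegative multiple of a fixed form. Near a given state, it is therefore at least $1-\varepsilon$ times its value at that state. So (3) is also lower semicontinuous. ∎

## 5 The Largest Closed Class

By Lemma 3, an AMM that is not firm has a price direction along which its loss exceeds the prediction $E$. A recovery family avoids the excess by departing slightly from that direction. We now build two-asset AMMs, called *wires*, that allow such a departure at some scales and prevent it at others.

### 5.1 Wires

**Lemma 7.** *Let $\omega(t),\eta(t)\ge0$ tend to $0$ as $t\downarrow0$, and let $\mathcal D\subset(0,\infty)$ accumulate at $0$. There are a two-asset $C^2$ AMM $W$, a state of $W$ with price $(1,1)$, and sequences $t_k\in\mathcal D$ and $s_k>0$ tending to $0$, such that:*

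1. *$\ell_W(\theta)\ge\omega(t_k)|\theta_1-\theta_2|-t_k^3$ whenever $|\theta_2|\le\frac12$;*
2. *$\ell_{W,s_k}(\theta^k)\to0$ for every bounded sequence with $|\theta^k_1-\theta^k_2|\le\eta(s_k)$.*

*Proof.* Set $\alpha_1=1$. Given $\alpha_k$, choose $s_k\le1/(8k)$, smaller than its predecessors, with $\eta(s_k)^2\le\alpha_k/k$. Then choose $t_k\in\mathcal D$ with $t_k\le1/k$ and $\omega(t_k)\le s_k$, and set $\alpha_{k+1}=\min(\alpha_k/2,\,t_k^3)$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Define
$$m(y)=\sum_k\alpha_k\,\chi\Big(\frac{y-1}{s_k}\Big),\qquad f(x)=\frac1\kappa\int_x^\infty(y-x)\,\frac{m(y)}{y^3}\,dy,$$
where $\kappa=\int_1^\infty m(y)y^{-3}\,dy\in[\frac14,1]$. The function $f$ is positive and decreasing, tends to $\infty$ at $0$, and has $f'(1)=-1$. Its second derivative $m(x)/(\kappa x^3)$ is continuous, and is positive except at $x=1$. So its epigraph $W$ is a $C^2$ AMM.

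At the state $(1,f(1))$, with $w=(0,1)$, the trade $(u,-u)$ has surcharge $c(u)=f(1-u)-f(1)-u$. For $|u|\le\frac12$,
$$\tfrac14\,m(1-u)\le c''(u)\le32\,m(1-u).$$

If $|u|\le s_k$, then $m(1-u)\le2t_k^3$, so $c(u)\le t_k^3/2$. Taking $u=\pm\omega(t_k)$ in (1) proves property 1.

If $4s_k\le|u|\le\frac12$, then $c(u)\ge\alpha_k(|u|-2s_k)^2/8\ge\alpha_ku^2/32$. For small $\theta$, the supremum in (1) is attained with $|u|\le\frac12$, and $1+\theta_2\ge\frac12$. Hence
$$\ell_W(\theta)\le4s_k|\theta_1-\theta_2|+16|\theta_1-\theta_2|^2/\alpha_k .$$
For large $k$, it follows that $\ell_{W,s_k}(\theta^k)\le4\eta(s_k)+16/k$, which proves property 2. ∎

Consider now a price $p\in\mathbb R^I_{>0}$ and a network with three kinds of pools:

- one plain pool $A$;
- any number of *curved* pools, whose slippage forms at $\phi_e(p_e)$ are positive definite;
- *wires*, which are copies of a two-asset AMM still to be chosen, each trading two baskets of price $1$.

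Put each pool at its stable point for $p$, and let $r$ be the resulting hidden holdings. Let $\Lambda$ be the subspace of all $\xi\in\mathbb R^I$ such that $\xi_e$ has two equal entries for every wire $e$.

**Lemma 8.** *Suppose there are vectors $\theta^\circ$ and $\theta\in\mathbb R^T$ such that:*

- *$E_A(\theta^\circ)<\limsup\ell_{A,t}(\theta^\circ)$;*
- *$\xi_A\in\operatorname{span}(p_A,\theta^\circ)$ for all $\xi\in\Lambda$;*
- *the set $\Lambda_\theta=\{\xi\in\Lambda:\xi_T=\theta\}$ is nonempty, and $\xi_A=\theta^\circ$ throughout it.*

*Then there is a $C^2$ choice of wire for which the composite is not an AMM.*

*Proof.* Let $\mu$ be the minimum over $\Lambda_\theta$ of $\sum_{e\text{ curved}}E_e(\xi_e)$, attained at $\bar\xi$. Each of these $E_e$ is finite, so $\ell_{e,t}\to E_e$ locally uniformly by (F2).

*Choice of the wire.* Obtain $\bar\xi^t$ from $\bar\xi$ by replacing its coordinates on $A$ with a recovery family for $\theta^\circ$. Let $\eta(t)$ be the largest gap between the two entries of $\bar\xi^t_e$ over all wires $e$. Then $\eta(t)\to0$. For small $t$, let
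$$\omega(t)=\Big(t+\sup_{|\zeta|\le\sqrt t}|\nabla\ell_A(\zeta)|\Big)^{1/2},$$
which also tends to $0$.

Choose $\delta>0$, $\lambda>1$ and $\tau_j\downarrow0$ with $\ell_A(\tau_j\theta^\circ)\ge(E_A(\theta^\circ)+\delta)(\lambda\tau_j)^2$, and let $\mathcal D=\{\lambda\tau_j\}$. The loss is homogeneous in the price and nondecreasing along rays from $0$. So for small $t\in\mathcal D$, $\alpha$ near $1$ and $\beta$ near $0$,
$$\ell_{A,t}(\alpha\theta^\circ+\beta p_A)=\frac{1+t\beta}{t^2}\,\ell_A\Big(\frac{t\alpha}{1+t\beta}\,\theta^\circ\Big)\ge(1+t\beta)\big(E_A(\theta^\circ)+\delta\big). \tag{5}$$
None of $\omega,\eta,\mathcal D$ depends on the wire. Take the wire that Lemma 7 provides for them.

Suppose the composite is an AMM. By Lemmas 1 and 2, $\ell_t$ epi-converges to some $E$. We derive two incompatible bounds on $E(\theta)$.

*The scales $s_k$.* Apply (2) to $s_k\bar\xi^{s_k}$. After division by $s_k^2$, the wires contribute $o(1)$ by property 2. Therefore
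$$E(\theta)\le E_A(\theta^\circ)+\mu. \tag{6}$$

*The scales $t_k$.* Let $\theta_t$ be a recovery family for the composite at $\theta$, and let $\xi^k=\xi(t_k\theta_{t_k})/t_k$. Then $\sum_e\ell_{e,t_k}(\xi^k_e)\to E(\theta)<\infty$, and every term is nonnegative. By (4), $\xi^k_e\cdot u_e$ is bounded for each $u_e\in p_e^\perp$. So $\xi^k_i/p_i-\xi^k_j/p_j$ is bounded whenever $i$ and $j$ share a plain pool. The visible coordinates converge, so by connectivity $\xi^k$ is bounded.

Let $\Delta_k$ be the sum over wires of the gap between the two entries of $\xi^k_e$. By property 1, the wires contribute at least
$$\omega(t_k)\Delta_k/t_k-O(t_k).$$
Since $\omega(t)\ge\sqrt t$, it follows that $\Delta_k\to0$. Passing to a subsequence, $\xi^k$ converges to a point of $\Lambda_\theta$. The curved pools therefore contribute at least $\mu-o(1)$.

Let $\zeta^k$ be the orthogonal projection of $\xi^k$ onto $\Lambda$, so that $|\xi^k-\zeta^k|=O(\Delta_k)$. On any fixed ball, $\ell_{A,t}$ is eventually Lipschitz with constant $\omega(t)^2/t$. Hence
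$$\ell_{A,t_k}(\xi^k_A)\ge\ell_{A,t_k}(\zeta^k_A)-O\big(\omega(t_k)^2\Delta_k/t_k\big).$$
Because $\omega(t_k)\to0$, the contribution of the wires absorbs this error, up to $O(t_k)$.

Finally, $\zeta^k_A$ lies in $\operatorname{span}(p_A,\theta^\circ)$ and tends to $\theta^\circ$. The two spanning vectors are independent, since the loss vanishes along $p_A$. So (5) applies, and
$$E(\theta)\ge E_A(\theta^\circ)+\delta+\mu,$$
contradicting (6). ∎

### 5.2 Firmness Is Necessary

**Theorem 3.** *For an AMM $A$, the following are equivalent.*

1. *$A$ is firm.*
2. *Every network consisting of $A$ and two-asset pools, which may trade baskets, has an AMM as its composite.*
3. *$A+B$ is an AMM for every firm AMM $B$ on the same assets.*

*Consequently, with baskets allowed, the firm AMMs form the largest class of AMMs that contains all two-asset AMMs and is closed under network composition.*

*Proof.* By Theorem 2 and Lemma 4, statement 1 implies statements 2 and 3.

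Suppose $A$ has $n$ assets and is not firm at a state with price $p$. By Lemmas 1 and 3, some $\theta^\circ$ has $E_A(\theta^\circ)<\limsup\ell_{A,t}(\theta^\circ)$. This vector is not a multiple of $p$. Choose a basis $v_1,\dots,v_{n-2}$ of $\{p,\theta^\circ\}^\perp$. The positive and negative parts of $v_j$ are baskets of equal positive price, which we scale to $1$. Attach a wire trading each such pair of baskets, and make all assets visible.

Then $\Lambda=\operatorname{span}(p,\theta^\circ)$, and Lemma 8 applies with $\theta=\theta^\circ$. So statement 2 fails.

Lemma 8 still applies after we add a constant-product pool on all $n$ assets, which is curved. Let $B$ be the composite of this pool and the wires. It is firm by Theorem 2, and the composite of the whole network is $A+B$. So statement 3 fails.

For the last claim, the firm AMMs are such a class by Theorem 2 and Lemma 4. Every member of any such class satisfies statement 2, and so is firm. ∎

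## 6 Network Shapes

In this section all pools are plain. The *shape* of a network is its incidence graph $G$ together with the set $T$. A *route* is a simple path in $G$ between two distinct visible assets. A pool $e$ is a *junction* if some route through $e$ and some cycle through $e$ use different pairs of edges at $e$.

A two-asset pool is never a junction, and neither is a pool on no cycle. On the other hand, suppose $A$ trades $X_1,X_2,X_3$ and $B$ trades $X_2,X_3,X_4$, with $X_2,X_3$ hidden. This is the many-to-many shape of [9], and both of its pools are junctions.

**Lemma 9.** *If a shape has no junction, then the composite of every network with that shape is an AMM. It is $C^2$ if all pools are.*

*Proof.* We prune the parts of the network that no route uses. Add to $G$ a node $*$ adjacent to all visible assets, so that routes correspond to cycles through $*$. Because $G$ is connected, all edges at $*$ belong to one 2-connected block. Each edge of that block lies on a cycle through $*$. Deleting $*$ from the block therefore leaves the union $G'$ of all routes.

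By the standard properties of blocks, $G'$ is a connected induced subgraph of $G$, and each component $C$ of $G-G'$ has exactly one neighbor in $G'$. All assets in $C$ are hidden. Since $S$ is upward closed, we may describe the composite by the inequalities $\sum_eM_ex_e\le(x,r)$.

Suppose the neighbor of $C$ is an asset $i$. The pools of $C$ interact with the rest only through their total holding of $i$. Subject to the constraints for the assets of $C$, that holding has a minimum $h$. Delete $C$ and subtract $h$ from $r_i$ or from $x_i$. The composite changes by at most a translation.

Suppose the neighbor is a pool $e$. Two edges from $e$ to $C$ would lie on a cycle and make $e$ a junction. So there is just one, to an asset $j$. The constraints for the assets of $C$ can be met exactly when $x_{e,j}\le h$, for some constant $h$. As $K_e$ is upward closed, we may take $x_{e,j}=h$. Delete $C$ and replace $K_e$ by this slice. The slice keeps at least two assets and is the composite of a one-pool network. It is thus an AMM by Theorem 2, and it is $C^2$ when $K_e$ is, by Corollary 1.

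The remaining network has graph $G'$, in which every edge lies on a route. A pool on a cycle of $G'$ with a third edge would be a junction. So every pool on a cycle has two assets, and Theorem 2 and Corollary 1 apply. ∎

**Lemma 10.** *If a shape has a junction, then some network of $C^2$ AMMs with that shape has a composite that is not an AMM.*

*Proof.* Let $e$ be a junction, with route $P$ and cycle $Z$. Deleting $e$ splits $P$ into disjoint paths $P_0$ and $P_1$. They join neighbors $i$ and $j$ of $e$, respectively, to visible assets. Some neighbor $a$ of $e$ on $Z$ is different from both $i$ and $j$.

Follow $Z-e$ from $a$. If it meets $P_0\cup P_1$, exchange names if necessary so that it meets $P_0$ first, continue along $P_0$ to $i$, and set $b=i$. Otherwise follow it to its other end $b$. In both cases we obtain a path $R$ from $a$ to $b$ that avoids $e$ and $P_1$. The assets $a,b,j$ are distinct.

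We build each pool as the composite of an acyclic network on its own assets, all of them visible.

- For $e$, put the AMM $A$ of Lemma 5 on $(a,b,j)$. If $b\neq i$, add a wire between $b$ and $i$. Join each remaining asset of $e$ to $a$ by a two-asset constant-product pool.
- For a pool on the subgraph $P_0\cup R$, or on $P_1$, join its neighbors in that subgraph by a tree of wires. Extend this to a spanning tree on its assets, using two-asset constant-product pools.
- For any other pool, use a spanning tree of two-asset constant-product pools.

For any $C^2$ wire, each of these pools is a $C^2$ AMM by Corollary 1. Set addition is associative, so their composite equals the composite of the network formed by all the small pieces. We apply Lemma 8 to that network, with $p=\mathbf 1$ and $\theta^\circ=(0,0,1)$.

Let $I_0$ be the assets on $P_0\cup R$, and $I_1$ those on $P_1$. These sets are disjoint, and each contains a visible asset. By the placement of the wires, $\Lambda$ consists of the vectors that are constant on $I_0$ and constant on $I_1$. Since $a,b\in I_0$, we have $\xi_A\in\operatorname{span}(\mathbf 1,\theta^\circ)$ for all $\xi\in\Lambda$.

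Let $\theta$ be the visible part of $\mathbf 1_{I_1}$. Then $\Lambda_\theta$ contains $\mathbf 1_{I_1}$. Each of its members is $0$ on $I_0$ and $1$ on $I_1$, and so restricts to $\theta^\circ$ on $(a,b,j)$. The hypotheses of Lemma 8 hold. ∎

Lemmas 9 and 10 together give the classification.

**Theorem 4.** *For a shape with plain pools, the following are equivalent.*

1. *Every network of AMMs with this shape has an AMM as its composite.*
2. *Every network of $C^2$ AMMs with this shape has a $C^2$ AMM as its composite.*
3. *The shape has no junction.*

## 7 Related Work

The axioms and the closure question are due to Engel and Herlihy [9]. Our negative results are consistent with their theorems, because their operators fix the proportions in which shared assets move. Their later paper [10] studies how loss and slippage behave under sequential and parallel composition of two-asset AMMs. Our $\ell$ is their divergence loss.

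The closest later work is that of Angeris, Chitra, Diamandis, Evans and Kulkarni [2]. They show that closed, convex, upward closed sets are preserved by sums and, after upward closure, by nonnegative linear maps. We take from them the aggregate $\sum_eM_eK_e$, the use of nonnegative matrices for baskets, and the canonical trading function. Diamandis and Angeris [8] develop a similar calculus for network flows. These closure rules do not address differentiability.

Angeris, Chitra, Evans and Boyd [3] treat optimal routing as a convex program. The link between absence of arbitrage and a common price vector appears there and in the work of Devorsetz and Herlihy [7]. Theorem 1 is a form of this known duality.

The smoothness of sums of convex sets has been studied in geometry. Ghomi [11] and Belegradek and Jiang [4] prove regularity when one summand has positive curvature. Boman [5] shows that sums of planar convex bodies preserve $C^k$ for $k\le4$. In higher dimensions, sums of $C^\infty$ bodies need not be $C^2$ [6, 12]. Kiselman [12] also shows that a convex body in $\mathbb R^3$ whose boundary has Lipschitz second derivatives casts twice-differentiable shadows, and case 2 of Lemma 4 is modeled on that result. These works give sufficient conditions and counterexamples. Theorems 3 and 4 give necessary and sufficient conditions, on the summands and on their pattern of overlap.

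Lemma 1 is an instance of Rockafellar's duality for second-order epi-derivatives [14]. By Lemma 3, firmness says that such a derivative can be computed along straight lines, a property related to parabolic regularity [15, Chapter 13]. Formula (3) has the form of Thomson's principle for electrical networks, and for two pools in parallel it is the parallel sum of Anderson and Duffin [1]. What needs proof is that it still describes the composite when the forms are singular. The truncation step in Lemma 4 is familiar from the theory of Dirichlet forms and submodular functions.

## 8 Conclusions

Optimal routing through a connected network of fee-free AMMs always preserves convexity, expressivity and stability. It can destroy continuity, and we have described exactly which AMMs and which shapes allow that to happen. Networks of smooth AMMs are never affected, however often they are composed.

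Two questions remain. Theorem 4 covers both twice-differentiable and $C^2$ AMMs, but Theorem 3 concerns twice-differentiability only, and we do not know whether $C^2$ AMMs have a largest closed subclass containing all their two-asset members. Also, fees and range-restricted liquidity introduce corners, so they fall outside the axioms used here. It would be useful to know whether a one-sided form of firmness governs their composition.
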